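# THE WORST-CASE CONVERGENCE RADIUS OF THE MULTIPLICATIVE SCHWARZ PRECONDITIONED INEXACT NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative Schwarz preconditioned inexact Newton (MSPIN) algorithm is known to converge locally. This paper determines how large a ball of convergence can be guaranteed when the usual approximate Jacobian is used and the subproblems are solved exactly. We consider systems with $N$ fields whose Jacobian is 1-Lipschitz, has norm at most $\kappa$, and has, like each of its diagonal blocks, an inverse of norm at most 1. Newton's method has radius at least 2 on this class. For fixed $N\ge3$, large $\kappa$, and a forcing term $\eta$ bounded away from 1, the worst-case radius of MSPIN has exact order $1/(\kappa^{(3N-1)/2}+\eta\kappa^{2N})$. For $N=2$ the order is $1/(\kappa^2+\eta\kappa^3)$. If $N\ge4$, $\kappa$ is large, the linear systems are solved exactly, and the field ordering and step length may be chosen freely at each iteration, then the best attainable radius is $(1+\kappa^2/N)^{-\Theta(N)}$, up to a factor $\log N$. Random reordering attains it.

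**Key words.** nonlinear equations, nonlinear preconditioning, multiplicative Schwarz, convergence radius, random reordering

**AMS subject classifications.** 65H10, 65F10, 65N55

## 1. Introduction

Nonlinear preconditioning is meant to make Newton-like methods less dependent on a good initial guess. To find a root $x^*$ of

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

one applies an inexact Newton method to an equivalent system $\mathcal F(x)=0$ assembled from the solutions of subproblems. Cai and Keyes [3] introduced the additive Schwarz form, ASPIN, and Dolean et al. [4] developed a restricted additive form with exact Jacobians. The MSPIN algorithm of Liu and Keyes [5] splits the unknowns into $N$ fields and solves the subproblems one after another.

An [1] proved local convergence of ASPIN. Liu and Keyes [6] proved it for MSPIN, with superlinear or quadratic rates for suitable forcing terms. Their ball of convergence comes from continuity arguments, and its radius is not estimated in terms of bounds on the original Jacobian. They also point out that there is no theory for adapting the splitting during the iteration. On the negative side, McCoid and Gander [7] exhibited cycles for Newton's method preconditioned by alternating Schwarz. We know of no earlier matching bounds for the convergence radius of MSPIN.

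We obtain such bounds under a quantitative form of the assumptions in [6]. The normalization, given in Assumption 2.1, leaves a single condition number $\kappa$ and gives Newton's method a radius of at least 2. Subproblems are solved exactly, as in [6], and $\kappa$ is taken larger than an absolute constant.

The first result concerns the algorithm analyzed in [6]. For fixed $N\ge3$, its worst-case radius has order $\kappa^{-(3N-1)/2}$ with exact linear solves and $\kappa^{-2N}$ with a constant forcing term. Theorem 3.3 also covers all intermediate forcing terms and the case $N=2$. The extremal examples are smooth, strongly monotone, and have at most $3N+2$ unknowns.

The second result, for $N\ge4$ and exact linear solves, shows how much can be gained by changing the order of the fields as the iteration proceeds. Random reordering gives quadratic convergence from a ball of radius $e^{-O(\kappa^2)}/\log N$, so the exponential dependence on $N$ disappears. The dependence on $\kappa$ cannot be removed. We construct a strongly monotone system and a point within distance $(1+\kappa^2/N)^{-cN}$ of the root from which no sequence of orderings and real step lengths ever reduces the error.

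The closest work on reordering is that of Oswald and Zhou [10] on SOR for Hermitian positive semidefinite systems. They bound the triangular part of a reordered matrix. Here the matrix is nonsymmetric, and we need an upper bound for the *inverse* of its triangular part applied to a vector.

Section 2 recalls MSPIN and derives some estimates. Section 3 determines the radius for a fixed ordering, section 4 treats reordering, and section 5 concludes. Appendix A verifies the assumptions for the examples.

## 2. MSPIN

All norms are Euclidean or spectral, $J=F'$, and we translate the root to $x^*=0$. Unknowns and equations are partitioned conformally into $N\ge2$ fields. Let $E_i$ be the coordinate projection onto field $i$, and put

$$P_i=E_1+\dots+E_i,\qquad P_0=0,\qquad \ell=1+\lfloor\log_2N\rfloor .$$

The preconditioned residual $T=\mathcal F(x)$ is defined by the *sweep*

$$E_iF(z_i)=0,\qquad z_i=x-P_iT,\qquad i=1,\dots,N, \tag{2.1}$$

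with $z_0=x$. The approximate Jacobian of [6, (2.35)] is

$$\hat{\mathcal J}(x)=L(\bar x)^{-1}J(\bar x),\qquad \bar x=z_{N-1},\qquad L(x)=\sum_{i=1}^NE_iJ(x)P_i. \tag{2.2}$$

### 2.1. Some properties

We work in the following class.

*Assumption 2.1.* The function $F$ is continuously differentiable, $F(0)=0$, and for all $x,y\in\mathbb R^n$:

(i) $J(x)$ and its $N$ diagonal blocks have inverses of norm at most 1;

(ii) $\|J(x)\|\le\kappa$;

(iii) $\|J(x)-J(y)\|\le\|x-y\|$.

We write $\mathcal C(N,\kappa)$ for the class of such systems, with fields of any dimensions. Necessarily $\kappa\ge1$. Condition (i) holds if $F$ is strongly monotone with modulus 1, that is, if $h^TJ(x)h\ge\|h\|^2$ for all $x,h$. A Newton step for $F$ satisfies $\|x^+\|\le\frac12\|x\|^2$, so Newton's method converges whenever $\|x^{(0)}\|<2$.

*Remark 2.2.* Multiplying individual equations by nonzero constants changes neither $\mathcal F$ nor $\hat{\mathcal J}$. Moreover, suppose that $G(0)=0$, $h^TG'h\ge\|h\|^2/8$, $\|G'\|\le\kappa/8$, and $G'$ is $\beta$-Lipschitz. Then $F(x)=64\beta\,G(x/(8\beta))$ belongs to $\mathcal C(N,\kappa)$, and its MSPIN iterates are those of $G$ multiplied by $8\beta$.

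**Lemma 2.3.** *Let $F\in\mathcal C(N,\kappa)$. The subproblems (2.1) are uniquely solvable, $\mathcal F$ is continuously differentiable on $\mathbb R^n$, and*

$$\|E_iT\|\le\|E_iF(z_{i-1})\|,\qquad \|P_iT\|\le(3\kappa)^{i-1}\|F(x)\|,\qquad \|x\|\le\|F(x)\|\le\sqrt N\kappa\|T\|. \tag{2.3}$$

*Proof.* Hadamard's theorem [8, section 5.3] states that a $C^1$ map of $\mathbb R^m$ into itself is bijective if its Jacobian has a uniformly bounded inverse. It applies to $F$ and to each subproblem, and their inverses are 1-Lipschitz. This gives unique solvability, the first inequality, and $\|x\|\le\|F(x)\|$. The implicit function theorem gives $\mathcal F\in C^1$.

The first inequality implies $\|P_iT\|\le\|F(x)\|+2\kappa\|P_{i-1}T\|$, and the second follows by induction. Finally, $\|E_iF(x)\|=\|E_i(F(x)-F(z_i))\|\le\kappa\|T\|$. □

The next proof uses the dyadic decomposition familiar from the Rademacher–Menshov inequality and from estimates for triangular truncation [9].

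**Lemma 2.4.** *Let $F\in\mathcal C(N,\kappa)$. For any $d$, put $x^+=x-d$ and $s=T-\hat{\mathcal J}(x)d$. Then*

$$E_iJ(\bar x)(x^+-z_i)=E_iL(\bar x)s,\qquad i=1,\dots,N, \tag{2.4}$$

$$\|x^+\|\le\|J(\bar x)x^+\|\le2\ell(\|x\|+\|T\|)^2+\sqrt N\kappa\|s\|. \tag{2.5}$$

*Proof.* Equation (2.4) follows from $J(\bar x)d=L(\bar x)(T-s)$ and $x^+-z_i=P_iT-d$. With $g(z)=J(\bar x)z-F(z)$, it gives

$$J(\bar x)x^+=\sum_iE_ig(z_i)+L(\bar x)s. \tag{2.6}$$

Each block row of $L(\bar x)$ has norm at most $\kappa$, so $\|L(\bar x)\|\le\sqrt N\kappa$. All $z_i$ lie in the ball of radius $R=\|x\|+\|T\|$ about 0. On this ball $g$ is $2R$-Lipschitz, and $g(0)=0$.

Put $i_k=2^k\lfloor i/2^k\rfloor$. Then

$$g(z_i)=g(x)+\sum_{k=0}^{\ell-1}\big[g(z_{i_k})-g(z_{i_{k+1}})\big].$$

Fix $k$. A nonzero bracket equals $g(z_j)-g(z_{j-2^k})$, where $j=i_k$ is an odd multiple of $2^k$. The squared norms of its projections $E_i$, summed over the indices $i$ that share $j$, total at most $4R^2\|(P_j-P_{j-2^k})T\|^2$. Different $j$ involve disjoint sets of fields. Hence each $k$ contributes at most $2R\|T\|$ to $\|\sum_iE_ig(z_i)\|$. Adding $\|g(x)\|\le2R\|x\|$ proves (2.5). □

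Identity (2.4) is purely algebraic, and it gives a convenient rule for computing exact steps. If a scalar equation of field $i$ reads $l(x)-g(x)=0$ with $l$ linear, and if $s=0$, then

$$l(x^+)=g(z_i)+g'(\bar x)(x^+-z_i). \tag{2.7}$$

In particular, $x^+$ satisfies every linear equation of the system.

### 2.2. The MSPIN algorithm

Let $f=\frac12\|\mathcal F\|^2$. Fix $\alpha\in(0,\frac14]$, $0\le\eta\le\eta_{\max}<1$, and $0<\theta_{\min}<\theta_{\max}<1$. This range of $\alpha$ contains every value allowed by the analysis in [6].

**Algorithm 2.1. MSPIN.** Starting from $x=x^{(0)}$, repeat:

1. Compute $T=\mathcal F(x)$. Stop if $T=0$.
2. Choose $d$ with $\|T-\hat{\mathcal J}(x)d\|\le\eta\|T\|$.
3. Starting from $\lambda=1$, multiply $\lambda$ by factors in $[\theta_{\min},\theta_{\max}]$ until
$$f(x-\lambda d)\le f(x)-\alpha\lambda\,T^T\hat{\mathcal J}(x)d. \tag{2.8}$$
4. Replace $x$ by $x-\lambda d$.

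A run *succeeds* if every line search terminates and the iterates reach or converge to 0. Let $r_N(\kappa,\eta)$ be the supremum of the numbers $r$ such that, for every $F\in\mathcal C(N,\kappa)$, every run with $\|x^{(0)}\|<r$ succeeds. As in [6, Theorem 3.4], this covers all directions permitted by step 2, and hence all forcing sequences bounded by $\eta$.

## 3. Convergence radius

Put $\Delta=1$ if $N=2$ and $\Delta=\kappa^{1-N}$ if $N\ge3$. Define $\rho$ by

$$\frac1\rho=\kappa^N\Big(\frac1{\sqrt\Delta}+\frac{\eta\kappa}\Delta\Big)=
\begin{cases}\kappa^2+\eta\kappa^3,&N=2,\\ \kappa^{(3N-1)/2}+\eta\kappa^{2N},&N\ge3.\end{cases} \tag{3.1}$$

We first prove convergence. The analysis in [6] asks that $\mathcal F'-\hat{\mathcal J}$ be small in norm. We estimate this difference only in the direction $d$, on a convex set that the iteration preserves.

**Lemma 3.1.** *There is $c>0$, depending only on $N$ and $\eta_{\max}$, such that $r_N(\kappa,\eta)\ge c\rho$.*

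*Proof.* In this proof $C$ denotes constants depending only on $N$. Let $\epsilon\in(0,1)$ be small in terms of $N$ and $\eta_{\max}$, and put

$$\Omega=\{x:\|J(0)x\|\le\epsilon\Delta\}.$$

This set is compact and convex. On it, $\|x\|\le\epsilon\Delta$ and $\|F(x)\|\le2\epsilon\Delta$.

Let $\|x^{(0)}\|\le3^{-N}\epsilon^2\rho$. Since $\rho\le\kappa^{-N}$, we have $x^{(0)}\in\Omega$. By (2.3), the number $t_0=\|\mathcal F(x^{(0)})\|$ is at most $\epsilon^2\kappa^N\rho$. Therefore

$$t_0\le\epsilon^2\sqrt\Delta,\qquad \eta\kappa t_0\le\epsilon^2\Delta. \tag{3.2}$$

Consider any $x\in\Omega$ with $0<t=\|T\|\le t_0$, and any $d$ permitted by step 2.

*Invariance.* By (2.5) and (3.2), $\|J(\bar x)x^+\|\le C\epsilon^2\Delta$. Since $\|\bar x\|\le2$,

$$\|J(0)x^+\|\le(1+\|\bar x\|)\|J(\bar x)x^+\|\le C\epsilon^2\Delta\le\epsilon\Delta.$$

Thus the segment from $x$ to $x^+$ lies in $\Omega$, and $\|d\|\le2\epsilon\Delta$.

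*Descent.* Put $\hat T=\hat{\mathcal J}(x)d$ and $h=\mathcal F'(x)d-\hat T$. The derivative of (2.1) and the definition (2.2) give

$$E_iJ(z_i)\big(d-P_i\mathcal F'(x)d\big)=0,\qquad E_iJ(\bar x)(d-P_i\hat T)=0.$$

Consequently,

$$E_iJ(z_i)P_ih=m_i,\qquad m_i:=E_i\big(J(z_i)-J(\bar x)\big)(d-P_i\hat T).$$

Forward substitution yields $\|h\|\le\sum_i(2\kappa)^{N-i}\|m_i\|$. By (2.3) and (3.2),

$$\|m_i\|\le t\big(\|d\|+\|P_iT\|+\eta t\big)\le C\epsilon\Delta\kappa^{i-1}t.$$

For $N\ge3$, this gives $\|h\|\le C\epsilon t$. For $N=2$ we have $m_1=0$ and $\|m_2\|\le t(2\epsilon+2t)\le4\epsilon t$, so the same bound holds. Since $T^T\hat T\ge(1-\eta_{\max})t^2$, a small enough $\epsilon$ ensures

$$\nabla f(x)^Td-\alpha T^T\hat T=(1-\alpha)T^T\hat T+T^Th\ge\tfrac12(1-\eta_{\max})t^2. \tag{3.3}$$

*Convergence.* We have $\|d\|\le\|L(\bar x)\hat T\|\le2\sqrt N\kappa t$, and $\mathcal F'$ is uniformly continuous on $\Omega$. Hence

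$$f(x-\lambda d)=f(x)-\lambda\nabla f(x)^Td+o(\lambda)\,t^2$$

as $\lambda\to0$, uniformly over the pairs $(x,d)$ under consideration. By (3.3), there is $\lambda_0>0$, independent of $x$ and $d$, such that every $\lambda\le\lambda_0$ passes (2.8).

The accepted step lengths are therefore bounded away from zero. By induction, the iterates remain in $\Omega$ and $f$ decreases by a fixed factor at each step. The last inequality in (2.3) gives $x^{(k)}\to0$. □

The matching example works in two steps. The first sweep amplifies the initial error by a factor of order $\kappa^N$. The resulting step lands at distance of order $\Delta$ from the root, at a point where the MSPIN direction does not decrease $f$.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\omega=\kappa/C_0\ge25$. Put $\delta=3$ if $N=2$ and $\delta=3\omega^{1-N}$ if $N\ge3$. Then some smooth, strongly monotone $F\in\mathcal C(N,\kappa)$ with at most $3N+2$ unknowns has a run with*

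$$\|x^{(0)}\|\le C_0\,\omega^{-N}\min\Big\{\sqrt{2\delta},\ \frac{14\delta}{\eta\omega}\Big\}$$

*whose second line search does not terminate. For $\eta=0$, the second entry of the minimum is omitted.*

*Proof.* For a finite chain of scalar unknowns $y_j$, define

$$(Ay)_j=y_j-\omega y_{j-1}+\omega y_{j+1},$$

where missing entries are zero.

For $N\ge3$, take scalars $u,v$ and chains $q=(q_0,\dots,q_N)$, $a=(a_1,\dots,a_{N-1})$, and $b=(b_1,\dots,b_N)$. Entries with index $i\ge1$ belong to field $i$. The unknown $u$ belongs to field 1, while $q_0$ and $v$ belong to field $N$. The equations for $q,u,v,a,b$, respectively, are

$$\begin{gathered}Aq=0,\qquad(\omega+1)u-\omega v=0,\qquad(\omega+1)v-\omega u-q_N^2=0,\\ Aa-v^2e_1=0,\qquad Ab-(va_{N-1}+\tau v^2)e_1=0,\qquad \tau=\frac3{2\omega}.\end{gathered} \tag{3.4}$$

Write $\vartheta=\omega/(\omega+1)$. For $N=2$, omit $a$, let $b$ be a scalar in field 2, and replace the second line by

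$$b-u(v-\tau u)=0,\qquad \tau=\frac{3\vartheta^2-1}{2\vartheta}. \tag{3.5}$$

Appendix A turns this system into a member of $\mathcal C(N,\kappa)$. The modification affects the following calculations only through a dilation by an absolute constant.

Let $p$ be the point with $u=\vartheta\delta$, $v=\delta$, and all other entries zero.

*The line search at $p$.* Take the exact direction, and let $p^+$ be the end of the full step. By (2.7), the components $q,u,v$ of $p^+$ vanish. Put $p_\lambda=(1-\lambda)p+\lambda p^+$ and $T(\lambda)=\mathcal F(p_\lambda)$ for $0\le\lambda\le1$. Then

$$T_q(\lambda)=0,\qquad T_u(\lambda)=0,\qquad T_v(\lambda)=(1-\lambda)(1-\vartheta^2)\delta.$$

In particular, $T_v(0)\le2\delta/\omega$.

Suppose that $N\ge3$. In the sweep from $p$, the pair $(v,a_{N-1})$ equals $(\delta,0)$ at $z_1$. At $\bar x$ it equals $(\delta,\omega^{N-2}\delta^2)=(\delta,2\tau\delta)$. Rule (2.7) gives $Aa^+=-\delta^2e_1$. Since $A-I$ is skew-symmetric, $a^+_{N-1}=\xi\delta^2$ with $|\xi|\le1$. A second use of (2.7) gives

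$$Ab^+=(\tau\delta^2-4\tau\delta^2+\xi\delta^3)e_1.$$

The residuals of the $a$ and $b$ equations at $p_\lambda$ are therefore

$$-(1-\lambda+\lambda^2)\delta^2e_1\qquad\text{and}\qquad-\big[(1+\lambda+\lambda^2)\tau\delta^2-\lambda^2\xi\delta^3\big]e_1.$$

The quadratic terms in these equations contain no unknown of field 1. A residual $\beta e_1$ thus produces the correction $\beta(1,\omega,\omega^2,\dots)$. As $\delta\le\tau$, we obtain

$$\|T_a(\lambda)\|\ge(1-\lambda)\|T_a(0)\|,\qquad\|T_b(\lambda)\|\ge(1+\lambda)\|T_b(0)\|. \tag{3.6}$$

Summing the geometric series gives

$$\|T_a(0)\|^2\le12(\delta/\omega)^2,\qquad20(\delta/\omega)^2\le\|T_b(0)\|^2\le27(\delta/\omega)^2.$$

Suppose next that $N=2$. Then $(u,v)$ equals $(\vartheta\delta,\delta)$ at $\bar x$ and $(\vartheta\delta,\vartheta^2\delta)$ at $z_2$. With $g=u(v-\tau u)$ and $\beta=\vartheta\delta T_v(0)/2$, we have $g(z_2)=\beta$ and $g'(\bar x)z_2=4\beta$. Hence $b^+=-3\beta$ and

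$$T_b(\lambda)=-3\lambda\beta-(1-\lambda)^2\beta=-(1+\lambda+\lambda^2)\beta.$$

Here $T_v(0)\le\beta\le\frac32T_v(0)$, and (3.6) holds with $T_a=0$.

In both cases,

$$\|T_b(0)\|^2\ge\|T_a(0)\|^2+T_v(0)^2,\qquad\|\mathcal F(p)\|\le7\delta/\omega. \tag{3.7}$$

Using $(1\pm\lambda)^2\ge1\pm2\lambda$, we conclude that $f(p_\lambda)\ge f(p)$ for every $\lambda\in(0,1]$. Test (2.8) requires a strict decrease, so it always fails.

*Reaching $p$.* Put

$$t=\min\Big\{\sqrt{(1+\vartheta)\delta},\ \frac{14\delta}{\eta\omega}\Big\}.$$

Since $\omega\ge25$, we have $t\ge14\delta/\omega$. Let $x^{(0)}$ have $q_0=\omega^{-N}t$ and all other entries zero.

The sweep gives $q_i=\omega^{i-N}t$ for $1\le i\le N$, so $\|T\|\ge t$. At $\bar x$, all unknowns occurring in the quadratic terms are still zero, so $J(\bar x)=J(0)$. If $e_v$ denotes the coordinate vector of $v$, then (2.6) becomes

$$J(0)x^+=t^2e_v+L(0)s.$$

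Now $J(0)p=(1+\vartheta)\delta e_v$ and $L(0)e_v=(\omega+1)e_v$. The direction $d=x^{(0)}-p$ therefore has linear residual

$$s=\frac{(1+\vartheta)\delta-t^2}{\omega+1}\,e_v.$$

Either $s=0$, or $\|s\|\le2\delta/\omega\le\eta t$. Thus step 2 permits $d$.

Since $|T_v|=t^2/(\omega+1)$, we have $T^T(T-s)\le\frac32\|T\|^2$. For $\lambda=1$, the right side of (2.8) is consequently at least $t^2/8$. By (3.7), $f(p)\le t^2/8$. The full step is accepted, and $x^{(1)}=p$. □

The two lemmas give the first main result.

**Theorem 3.3.** *Let $N\ge2$, and let the parameters be as in section 2.2. There are an absolute constant $\kappa_0$ and constants $c,C>0$, depending only on $N$ and $\eta_{\max}$, such that*

$$c\rho\le r_N(\kappa,\eta)\le C\rho\qquad\text{for all }\kappa\ge\kappa_0,\quad0\le\eta\le\eta_{\max},$$

*where $\rho$ is given by (3.1). The upper bound holds already for smooth, strongly monotone systems with at most $3N+2$ unknowns.*

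*Proof.* Lemma 3.1 is the lower bound. In Lemma 3.2, the ratios $\omega/\kappa$ and $\delta/\Delta$ are positive constants depending only on $N$, which gives the upper bound. □

For $N\ge3$, inexact linear solves leave the order of the radius unchanged precisely when $\eta=O(\kappa^{-(N+1)/2})$. Choosing a good fixed ordering for each $F$ does not improve the order either. Indeed, the direct sum of the $N!$ relabeled copies of the example defeats every fixed ordering.

## 4. Reordering the fields

For an ordering $\pi$, define $\mathcal F_\pi$ and $\hat{\mathcal J}_\pi$ by visiting the fields in the order $\pi(1),\dots,\pi(N)$. A *free run* is a sequence

$$x^{(k+1)}=x^{(k)}-\lambda_k\hat{\mathcal J}_{\pi_k}(x^{(k)})^{-1}\mathcal F_{\pi_k}(x^{(k)}), \tag{4.1}$$

where the orderings $\pi_k$ and the numbers $\lambda_k\in\mathbb R$ are arbitrary. They may be chosen with full knowledge of $F$.

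Let $r_N^*(\kappa)$ be the supremum of the numbers $r$ such that, for every $F\in\mathcal C(N,\kappa)$ and every $\|x^{(0)}\|<r$, *some* free run converges to 0. Put

$$\Lambda=(1+9\kappa^2/N)^N.$$

This number increases with $N$ and satisfies $1+9\kappa^2\le\Lambda\le e^{9\kappa^2}$.

We begin with forward substitution in random order. A direct second-moment estimate loses a power of $N$, because the last fields are almost predictable. Part (i) below avoids this loss by using random selectors, a device familiar from decoupling arguments such as those in [2].

**Lemma 4.1.** *Let $\kappa\ge1$ and $\|S\|\le\kappa$, and let $\pi$ be a uniformly random ordering. Suppose that the vector $G_m$ depends only on $\pi(1),\dots,\pi(m-1)$ and that $\|G_m\|\le\gamma$. Define*

$$Y_0=0,\qquad Y_m=Y_{m-1}+E_{\pi(m)}(G_m-SY_{m-1}). \tag{4.2}$$

(i) *If all $G_m$ equal a fixed vector, then $\kappa^2\,\mathbb E\|Y_N\|^2\le\Lambda^2\gamma^2$.*

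(ii) *In general, $\kappa^2\,\mathbb E\|Y_N\|^2\le\ell^2\Lambda^4\gamma^2$.*

*Proof.* The increments in (4.2) are orthogonal. Given the past, $\pi(m)$ is uniform among $N-m+1$ fields. Hence $V_m=\gamma^2+\kappa^2\mathbb E\|Y_m\|^2$ satisfies

$$V_m\le\Big(1+\frac{2\kappa^2}{N-m+1}\Big)V_{m-1}. \tag{4.3}$$

(i) If $G_m=b$, then

$$Y_N=\sum_{k\ge1}(-1)^{k-1}\sum_{m_1<\dots<m_k}E_{\pi(m_k)}S\cdots SE_{\pi(m_1)}b.$$

Keep each field independently with probability $\frac12$. Let $Y'$ be the result of (4.2) on the kept fields, in the order induced by $\pi$, with $2S$ and $2b$ in place of $S$ and $b$. Each product above involves $k$ distinct fields. It survives with probability $2^{-k}$ and is multiplied by $2^k$. Therefore $\mathbb E[Y'\mid\pi]=Y_N$, and Jensen's inequality gives $\mathbb E\|Y_N\|^2\le\mathbb E\|Y'\|^2$.

Given that $k$ fields are kept, their sequence is distributed as the first $k$ entries of a uniform ordering. Put $a=\lceil8\kappa^2\rceil\le9\kappa^2$. Applying (4.3) with $2\kappa$ and $2\gamma$, we get

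$$\kappa^2\mathbb E\|Y'\|^2\le\gamma^22^{-N}\sum_{k=0}^N\binom Nk\prod_{j=N-k+1}^N\Big(1+\frac aj\Big)=\gamma^22^{-N}\sum_{k=0}^N\binom{N+a}k.$$

With $\mu=1+2a/N$, the coefficient of $\gamma^2$ is at most

$$2^{-N}\mu^N(1+1/\mu)^{N+a}\le(1+a/N)^Ne^{a/\mu}\le(1+a/N)^{2N}\le\Lambda^2.$$

Here we used $\ln(1+t)\ge t/(1+t)$.

(ii) Divide the steps $m$ into $\ell$ consecutive groups according to the value of $j=\lfloor\log_2(N-m+1)\rfloor$. By linearity and the triangle inequality in $L^2$, it suffices to prove the bound $\Lambda^4\gamma^2$ when $G_m$ vanishes outside one group.

That group has at most $k=2^j\le N$ steps, each with $N-m+1\ge k$. If $Z$ is the vector at its end, (4.3) gives

$$\kappa^2\mathbb E\|Z\|^2\le(1+2\kappa^2/k)^k\gamma^2\le\Lambda\gamma^2.$$

Afterward, $Y_m-Z$ obeys (4.2) on the remaining fields with the constant forcing $-SZ$. Given the past, their order is uniform. Part (i) yields $\mathbb E\|Y_N-Z\|^2\le\Lambda^2\mathbb E\|Z\|^2$. Thus $\kappa^2\mathbb E\|Y_N\|^2\le(1+\Lambda^2)\Lambda\gamma^2\le\Lambda^4\gamma^2$. □

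This leads to the following rule.

**Algorithm 4.1. Reshuffled MSPIN.** At the current iterate $x$:

1. Draw independent uniform orderings $\pi$ until $\|\mathcal F_\pi(x)\|\le4\Lambda\|F(x)\|$.
2. Replace $x$ by $x-\hat{\mathcal J}_\pi(x)^{-1}\mathcal F_\pi(x)$.

**Lemma 4.2.** *Let $F\in\mathcal C(N,\kappa)$ and $\|x^{(0)}\|\le1/(\ell\Lambda^5)$. Each iteration of Algorithm 4.1 needs at most $4/3$ sweeps in expectation. Almost surely, the iterates converge to 0 and satisfy*

$$\|x^{(k+1)}\|\le\ell\Lambda^4\|x^{(k)}\|^2.$$

*Proof.* Let $0<\|x\|\le1/(\ell\Lambda^5)$. Write $F(z)=J(0)z+\Phi(z)$, so that $\|\Phi(z)\|\le\frac12\|z\|^2$ and $\|\Phi'(z)\|\le\|z\|$. Let $D$ be the block diagonal of $J(0)$, and put $S=D^{-1}J(0)$. Then $\|S\|\le\kappa$ and $E_jSE_j=E_j$.

At the state $z=z_{m-1}$ of the sweep, let $t_j$ be the correction that the subproblem of field $j$ would produce. Define

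$$G_m=\sum_jE_jD^{-1}\Phi(z-t_j).$$

This vector depends only on $\pi(1),\dots,\pi(m-1)$. The subproblem equation reads $t_j=E_j(Sz+G_m)$. Thus $x-z_m$ satisfies (4.2) with forcing $Sx+G_m$.

By (2.3), $\sum_j\|t_j\|^2\le\|F(z)\|^2\le\kappa^2\|z\|^2$. It follows that

$$\|\Phi(z-t_j)-\Phi(z)\|\le(1+\kappa/2)\|z\|\|t_j\|,$$

and hence

$$\|G_m\|\le\big(\tfrac12+\kappa+\tfrac12\kappa^2\big)\|z\|^2\le2\kappa^2\|z\|^2.$$

Put $G_m'=G_m$ if $\|z_{m-1}\|\le5\Lambda\|x\|$, and $G_m'=0$ otherwise. Let $Y_m$ solve (4.2) with forcing $Sx+G_m'$. The two parts of Lemma 4.1 give

$$(\mathbb E\|Y_N\|^2)^{1/2}\le\Lambda\|x\|+50\ell\kappa\Lambda^4\|x\|^2\le2\Lambda\|x\|.$$

With probability at least $\frac34$, therefore, $\|Y_m\|\le\|Y_N\|\le4\Lambda\|x\|$ for all $m$. On this event, induction shows that $G_m'=G_m$ and $z_m=x-Y_m$. Since $\|x\|\le\|F(x)\|$, the ordering is accepted.

For any accepted ordering, (2.5) gives

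$$\|x^+\|\le2\ell(1+4\Lambda\kappa)^2\|x\|^2\le\ell\Lambda^4\|x\|^2\le\|x\|/\Lambda.$$

The lemma follows by induction on the iterations. □

In the opposite direction, we construct a plane on which, outside a small disk, the MSPIN direction is the error rotated through a right angle. This holds for every ordering, because the sweep records its own ordering in the unknowns and the Jacobian at $\bar x$ responds to that record.

**Lemma 4.3.** *There are absolute constants $C_1,\omega_0$ with the following property. Let $M$ be even, $4\le M\le N$, and $\omega=\kappa/(C_1\sqrt M)\ge\omega_0$. Then there are a smooth, strongly monotone $F\in\mathcal C(N,\kappa)$ and a point with $0<\|x^{(0)}\|\le\omega^{-M/8}$ such that $\|x^{(k)}\|$ is nondecreasing along every free run.*

*Proof.* We use complex unknowns, each regarded as two real unknowns. Each field beyond the $M$th has a single unknown, with the equation that it vanish. These unknowns remain zero. Call the first $M$ fields active.

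*The system.* A *word* is a nonempty sequence of distinct letters from $\{1,\dots,M\}$. Active field $j$ contains an unknown $w_j$, and an unknown $y_\sigma$ for each word $\sigma$ ending in $j$. Define

$$(Ay)_\sigma=y_\sigma-\omega y_{\sigma^-}+\omega\sum_{j\notin\sigma}y_{\sigma j}.$$

Here $\sigma^-$ is $\sigma$ without its last letter, and that term is absent for one-letter words. The matrix $A-I$ is skew-symmetric and has norm at most $2\omega\sqrt M$. Let $Uw$ have the entry $w_j/\sqrt M$ at the one-letter word $(j)$ and zero entries elsewhere.

Let $\Sigma$ be the set of words of length $M-1$ or $M$. Each $\sigma\in\Sigma$ determines a permutation $(\sigma_1,\dots,\sigma_M)$, by appending the missing letter if necessary. Define $H_\sigma$ by letting $I+H_\sigma$ act on each pair $(w_{\sigma_j},w_{\sigma_{j+M/2}})$, $j\le M/2$, as

$$Q=\begin{pmatrix}1+\mathrm i&-2\mathrm i\\-1-2\mathrm i&1+2\mathrm i\end{pmatrix}.$$

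Put $\tilde y_\sigma=y_\sigma/\sqrt M$ for words of length $M-1$, and $\tilde y_\sigma=y_\sigma$ for words of length $M$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $\sigma\in\Sigma$, set

$$D_\sigma=\Big(1+\|w\|^2+\sum_{\sigma'\in\Sigma\setminus\{\sigma\}}|\tilde y_{\sigma'}|^2\Big)^{1/2},\qquad\chi_\sigma=\psi\Big(\frac1K\ln\frac{|\tilde y_\sigma|}{D_\sigma}\Big),$$

with $\chi_\sigma=0$ where $\tilde y_\sigma=0$. These functions are smooth and have disjoint supports. The equations for $y$ and $w$ are

$$Ay-Uw=0,\qquad w+\sum_{\sigma\in\Sigma}\chi_\sigma H_\sigma w=0. \tag{4.4}$$

Appendix A shows that, for a large absolute constant $K$, Remark 2.2 applies with an absolute constant $\beta$. In particular, the subproblems are uniquely solvable. We take $\omega_0>6e^K$.

Let $\mathbf 1=(1,\dots,1)^T$ and $y^0=A^{-1}U\mathbf 1$, so that $\|y^0\|\le1$. Put $\Gamma=\omega^{M-2}/M$, which is at least $\omega$. We claim that, for every ordering,

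$$x=\zeta(y^0,\mathbf 1),\quad\zeta\in\mathbb C,\quad|\zeta|\ge\omega/\Gamma\qquad\Longrightarrow\qquad\hat{\mathcal J}_\pi(x)^{-1}\mathcal F_\pi(x)=\mathrm ix. \tag{4.5}$$

*The sweep.* By symmetry, assume that the active fields are visited in the order $1,\dots,M$. In the rest of this proof, $z_i$ is the state after $i$ active fields, so $\bar x$ is $z_{M-1}$ or $z_M$.

First compute the sweep with all $\chi_\sigma$ replaced by zero. Step $i$ sets $w_i=0$. Since $Ay=Uw$ initially, the correction to $y_\sigma$ is

$$T_\sigma=\begin{cases}\zeta\,\omega^{|\sigma|-1}/\sqrt M,&\sigma\text{ increasing},\\0,&\text{otherwise.}\end{cases}$$

Indeed, a word $\sigma j$ that is updated before $\sigma$ is not increasing and contributes nothing to row $\sigma$. The word $\sigma^-$ contributes exactly when it is increasing and is updated before $\sigma$.

For $i\le M-2$, no $y_\sigma$ with $\sigma\in\Sigma$ has changed at $z_i$. There $|\tilde y_\sigma|\le|\zeta|\le\|w\|<D_\sigma$, so every $\chi_\sigma$ vanishes.

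At $z_{M-1}$, the only changed word in $\Sigma$ is $\sigma=(1,\dots,M-1)$, and

$$|\tilde y_\sigma|\ge(\Gamma-1)|\zeta|,\qquad D_\sigma\le1+2|\zeta|\le3\Gamma|\zeta|/\omega.$$

At $z_M$, the changed words in $\Sigma$ are $\sigma=(1,\dots,M)$ and the $M$ increasing words of length $M-1$. Thus

$$|\tilde y_\sigma|\ge(\omega\sqrt M\,\Gamma-1)|\zeta|,\qquad D_\sigma\le1+(1+\sqrt M\,\Gamma)|\zeta|\le3\sqrt M\,\Gamma|\zeta|.$$

In both cases, $|\tilde y_\sigma|/D_\sigma\ge\omega/6>e^K$. Near either point, the $w$ equations are therefore $Q(w_j,w_{j+M/2})^T=0$ for $j\le M/2$. For $i=M-1,M$, row $i$ involves only $w_{i-M/2}$ and $w_i$, which vanish at $z_i$. The computed sweep thus solves the subproblems of (4.4). By uniqueness, it is the true sweep.

*The step.* The pair $(w_j,w_{j+M/2})$ equals $(0,\zeta)$ at $z_j$ and $(0,0)$ at $z_{j+M/2}$. Equation (2.4) gives

$$Q(w_j^+,w_{j+M/2}^+)^T=(-2\mathrm i\zeta,0)^T.$$

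Since $Q$ is invertible and $Q(1,1)^T=(1-\mathrm i,0)^T$, we obtain $w^+=(1-\mathrm i)\zeta\mathbf 1$. Also $Ay^+=Uw^+$ by (2.7). Hence $x^+=(1-\mathrm i)x$, which proves (4.5).

A step of real length $\lambda$ now replaces $\zeta$ by $(1-\mathrm i\lambda)\zeta$, whose modulus is no smaller. Start from $\zeta=\omega/\Gamma$. After the dilation in Remark 2.2, the initial norm is at most $8\beta M^2\omega^{3-M}$. Since $M-3\ge M/4$, this is at most $\omega^{-M/8}$ when $\omega_0$ is large enough. □

We can now prove the second main result.

**Theorem 4.4.** *There are absolute constants $c,\kappa_0>0$ such that, for all $N\ge4$ and $\kappa\ge\kappa_0$,*

$$\frac1{1+\log_2N}\Big(1+\frac{\kappa^2}N\Big)^{-45N}\le r_N^*(\kappa)\le\Big(1+\frac{\kappa^2}N\Big)^{-cN}.$$

*Within the radius on the left, Algorithm 4.1 converges quadratically almost surely. The upper bound holds already for smooth, strongly monotone systems.*

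*Proof.* The lower bound follows from Lemma 4.2 and $\Lambda\le(1+\kappa^2/N)^{9N}$.

For the upper bound, we may assume that $C_1\ge1$ and $\omega_0\ge2C_1$. Let $M$ be the largest even integer not exceeding

$$\min\{N,\ \kappa^2/(C_1\omega_0)^2\}.$$

For $\kappa\ge2C_1\omega_0$, Lemma 4.3 applies and gives $\ln(1/r_N^*)\ge\frac18M\ln\omega$.

If the minimum is $N$, then $M\ge N/2$ and $1+\kappa^2/N\le1+C_1^2\omega^2\le\omega^4$. Otherwise, $M\ge\kappa^2/(2C_1^2\omega_0^2)$, while $\kappa^2\ge N\ln(1+\kappa^2/N)$. In either case, $M\ln\omega$ is at least an absolute positive multiple of $N\ln(1+\kappa^2/N)$. □

*Remark 4.5.* Step lengths alone cannot remove the exponential dependence on $N$. If the ordering is fixed as $1,\dots,N$, retain in (4.4) only the words $(1),(1,2),\dots,(1,\dots,M)$, where $M=2\lfloor N/2\rfloor$. Then $\|A-I\|\le2\omega$, so we may take $\omega=\kappa/C_1$. All other estimates in Lemma 4.3 remain valid. For large $\kappa$, no step length rule with this ordering and exact linear solves has radius greater than $(\kappa/C_1)^{-(N-1)/8}$.

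## 5. Conclusion

Under Assumption 2.1, for fixed $N$ and large $\kappa$, the local convergence of MSPIN holds on a ball whose radius has the order (3.1), and this order cannot be improved. For $N\ge4$ and exact linear solves, adapting the ordering replaces the exponent $N\ln\kappa$ by $N\ln(1+\kappa^2/N)$, up to constant factors and an additive term $\ln\ell$. No choice of orderings and step lengths does better. These are worst-case statements about strongly coupled systems, and they do not conflict with the gains observed on particular problems in [5].

The constants in the exponents of Theorem 4.4 are not sharp, and we do not know whether its factor $\log N$ is needed. Its example has fields of dimension growing factorially in $M$, so better bounds may hold for small fields. When $\eta>0$, the first direction in Lemma 3.2 satisfies the forcing condition, but we have not shown that a particular Krylov method produces it. The variant of MSPIN with the exact Jacobian is not treated here.

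## Appendix A. Verification of the examples

**A.1. The example of Lemma 3.2.** Fix a smooth, compactly supported function $\phi$ with $\phi(\xi)=\xi$ on $[-4,4]$. In the quadratic terms of (3.4) and (3.5), replace each unknown $\xi$ by $\phi(\xi)$. The unknowns concerned are $q_N,u,v,a_{N-1}$. They have modulus at most 3 at every point used in the proof, so the calculations are unchanged. Since $|\tau|\le1$, the modified terms have first and second derivatives bounded by an absolute constant $C_2$.

With respect to the four groups $q$, $(u,v)$, $a$, $b$, the Jacobian is block lower triangular. Its diagonal blocks have symmetric part at least $I$ and norm at most $1+2\omega$. Multiply the equations of the $k$th group by $W^{4-k}$, where $W\ge1$, and call the result $G$. For a vector $h=(h_1,\dots,h_4)$, put $\xi_k=W^{(4-k)/2}\|h_k\|$. Then

$$h^TG'h\ge\sum_k\xi_k^2-C_2W^{-1/2}\sum_{j<k}\xi_j\xi_k\ge\tfrac12\|h\|^2$$

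for a sufficiently large absolute constant $W$. Moreover, $\|G'\|/\omega$ and the Lipschitz constant of $G'$ are bounded by absolute constants. Remark 2.2 applies when $C_0$ is large enough.

**A.2. The example of Lemma 4.3.** Let $G$ be the left side of (4.4), and let $C$ denote absolute constants. The Hermitian part of $Q$ has diagonal entries 1 and off-diagonal entries $-\frac12$, so it is at least $\frac12I$. The same bound holds for $I+\chi H_\sigma$ whenever $0\le\chi\le1$. Also $\|U\|\le\frac12$ and $\|H_\sigma\|\le C$. With the cutoffs frozen, the real quadratic form of $G'$ is therefore at least

$$\|h_y\|^2+\tfrac12\|h_w\|^2-\tfrac12\|h_y\|\|h_w\|\ge\tfrac14\|h\|^2.$$

On the support of $\chi_\sigma$, we have $|\tilde y_\sigma|\ge D_\sigma\ge\max\{1,\|w\|\}$. The map $y\mapsto\tilde y$ is a linear contraction. For $K\ge1$, the chain rule gives

$$\|\nabla\chi_\sigma\|\le\frac C{KD_\sigma},\qquad\|\nabla^2\chi_\sigma\|\le\frac C{D_\sigma^2}.$$

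The supports are disjoint, so differentiating the cutoffs adds a term of norm at most $C/K$ to $G'$. A large absolute constant $K$ makes this at most $\frac18$, and then $h^TG'h\ge\|h\|^2/8$.

The same estimates give $\|G''\|\le C$ and $\|G'\|\le C+\|A-I\|\le C\omega\sqrt M$. The inactive fields contribute identity blocks. Remark 2.2 thus applies with an absolute constant $\beta$ when $C_1$ is large enough.
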